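# A SHORT COUPLING PROOF OF MEAN-FIELD PERFORMANCE STABILITY UNDER BYZANTINE FAULTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large team can defend itself against Byzantine members by weighting each agent in the mean field by its estimated reliability. The main theorem on Belief over Mean Field (BeMF) bounds the resulting change in return by the average error of these estimates. We give a shorter proof from the definition of the Wasserstein distance and a union bound. Draw agents at random, and compare the first one the detector trusts with the first one that is actually cooperative. These two agents sample the learned and the true mean field, and they coincide unless the detector makes a mistake along the way. One scalar inequality then gives the theorem, under the original assumptions and with $D$ in place of $2D$ in its constant, where $D$ is the diameter of the state space.

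## 1 INTRODUCTION

In large-scale multi-agent reinforcement learning, agents often see the population only through its empirical state distribution, the mean field. Corrupted agents distort this field. BeMF (Anonymous, 2027) responds by giving each agent a risk score and discounting it accordingly. Its central guarantee is Theorem 4.1, the only theorem in its main text. It states that the return of this controller is close to the return of the same controller given the true types, with a gap linear in the score error.

The difficulty is that the two fields being compared differ in their weights, their normalizing constants, and the positions of their agents. The original proof treats these differences separately. It handles the first two by Kantorovich–Rubinstein duality and an estimate on a difference of quotients. It handles the third by passing through an intermediate field. It then solves a recursion for the state error, inserts the solution into a reward bound, and rearranges a double sum.

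Our observation is that both fields can be sampled by rejection from one stream of agents. Rejection sampling normalizes automatically, so there are no quotients to compare. The samples are agent indices, so each can be read in its own system without an intermediate field. The constant also acquires a meaning. The score error is the chance of a mistake on one draw, and the factor $1/(1-\bar\beta)$, for attack budget $\bar\beta$, bounds the expected wait for a cooperative agent.

**Contributions.** We prove the BeMF performance theorem at full strength with one coupling and one scalar inequality. The complete proof is Appendix A, and it invokes no result from the original paper or from optimal transport. As a by-product, we show that the growth rate in the horizon can be taken independent of the attack budget.

## 2 RELATED WORK

**Performance bounds under model error.** Bounding a return gap by accumulated one-step errors goes back at least to the simulation lemma (Kearns & Singh, 2002). Asadi et al. (2018) give a Wasserstein version for Lipschitz models. The closest work is Appendices E.3 and E.4 of Anonymous (2027), the only earlier proof of the present theorem that we know. We retain its general plan of propagating a field error through coupled dynamics, and its comparison of absolute error with cross entropy. Our summation over time is a standard discrete Grönwall argument.

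**Stability of reweighted measures.** Sprungk (2020) bounds the change in a normalized measure under perturbation of its log-weights. His total variation estimate has constant $1/Z$, where $Z$ is the normalizer. Since $W_1$ is at most the diameter times total variation (Gibbs & Su, 2002), our saving of a factor two is in line with known estimates. The coupling below avoids this analytic route and accommodates moving agents in the same step.

**Correlated sampling.** Sampling two distributions by taking the first acceptable element of a shared random sequence is due to Broder (1997), Kleinberg & Tardos (2002), and Holenstein (2007). See Bavarian et al. (2016) for its history and optimality. The coupling is theirs. Our contribution is to apply it with the detector as one acceptance rule and the true type as the other, and we prove the facts about it that we need.

## 3 PROBLEM FORMULATION

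### 3.1 Learned and Type-Informed Systems

There are $N$ agents with states in a compact metric space $(\mathcal S,d)$ of diameter $D$. The distance $W_1(\mu,\mu')$ is the infimum of $\mathbb E\,d(X,X')$ over random pairs with $X\sim\mu$ and $X'\sim\mu'$.

Agent $i$ has a possibly random type $\theta_i\in\{0,1\}$, fixed during the episode, where $1$ means Byzantine. The attack budget is $\sum_i\theta_i\le\bar\beta N$ with $\bar\beta<1$. Write

$$C:=\{i:\theta_i=0\},\qquad \kappa:=\frac1{1-\bar\beta},\qquad\text{so that}\quad |C|\ge N/\kappa .$$

Fix a selection mechanism for the types and any admissible pair of defender and attacker policies. The *learned system* uses risk scores $p_t^i\in[0,1]$ and has states $S_t^i$ and rewards $r_t^i$. The *type-informed system* uses $\theta_i$ in place of $p_t^i$ and has states $\bar S_t^i$ and rewards $\bar r_t^i$. The two systems share their types and initial states. Their fields are

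$$\widehat\mu_t:=\frac{\sum_i(1-p_t^i)\,\delta_{S_t^i}}{\sum_i(1-p_t^i)},\qquad \bar\mu_t:=\frac1{|C|}\sum_{i\in C}\delta_{\bar S_t^i}.$$

For a discount $\gamma\in(0,1)$, their returns are

$$J_{N,T}:=\mathbb E\sum_{t=0}^T\frac{\gamma^t}N\sum_i r_t^i,\qquad J_{N,T}^{\rm type}:=\mathbb E\sum_{t=0}^T\frac{\gamma^t}N\sum_i\bar r_t^i .$$

With $\mathrm{BCE}(p,\theta):=-\theta\log p-(1-\theta)\log(1-p)$, the score error and the detector loss are

$$e_t:=\mathbb E\,\frac1N\sum_i|p_t^i-\theta_i|,\qquad \mathcal L_t:=\mathbb E\,\frac1N\sum_i\mathrm{BCE}(p_t^i,\theta_i).$$

### 3.2 Assumptions

We use Assumptions D.3 and D.7 of Anonymous (2027). The former imposes a uniform lower bound on the retained mass, of which only positivity is needed.

**Assumption 3.1** (Well-defined field). *Almost surely, $\sum_i(1-p_t^i)>0$ for every $t$.*

**Assumption 3.2** (Regularity). *Rewards are uniformly bounded. Define the input discrepancy of agent $i$ by*

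$$g_t^i:=d(S_t^i,\bar S_t^i)+|p_t^i-\theta_i|+W_1(\widehat\mu_t,\bar\mu_t). \tag{1}$$

*For constants $L_P,L_{\rm oc}\ge0$, the two systems can be coupled so that*

$$\mathbb E\big[d(S_{t+1}^i,\bar S_{t+1}^i)\mid\mathcal F_t\big]\le L_P\,g_t^i, \tag{2}$$

$$|r_t^i-\bar r_t^i|\le L_{\rm oc}\,g_t^i, \tag{3}$$

*where $\mathcal F_t$ is their joint history at time $t$, including the types.*

## 4 METHOD

We first couple the two fields at a fixed time, and then sum over time.

### 4.1 Sampling Both Fields from One Stream

**Lemma 4.1** (Field comparison). *Under the attack budget and Assumption 3.1, almost surely,*

$$W_1(\widehat\mu_t,\bar\mu_t)\le\frac1{|C|}\sum_{i\in C}d(S_t^i,\bar S_t^i)+\frac{\kappa D}N\sum_i|p_t^i-\theta_i|. \tag{4}$$

*Proof sketch.* Pair the first trusted agent in a random stream with the first cooperative one. Agreement costs the displacement of a uniform cooperative agent. Disagreement costs at most $D$ and requires a detector mistake. See Appendix A.1.

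### 4.2 Performance Stability

**Theorem 4.1** (Return gap). *Under the attack budget and Assumptions 3.1 and 3.2, for every finite $T$,*

$$\big|J_{N,T}-J_{N,T}^{\rm type}\big|\le K_T'\sum_{t=0}^T\gamma^te_t\le K_T'\sum_{t=0}^T\gamma^t\mathcal L_t, \tag{5}$$

*where*

$$K_T':=L_{\rm oc}(1+\kappa D)\sum_{j=0}^T\big(\gamma L_P(1+\kappa)\big)^j .$$

The constant $K_T$ of Anonymous (2027, Theorem 4.1) is the same expression with $1+2\kappa D$ in place of $1+\kappa D$. Hence $K_T'\le K_T$, and the original statement follows.

*Proof sketch.* The mean input discrepancy controls both the reward gap and, through (4), its own next value. Sum this one inequality with discount weights. See Appendix A.2.

**Long horizons.** The first term of (4) involves only cooperative agents. Using this fact gives a further bound, which is not needed for Theorem 4.1.

**Corollary 4.1** (Growth rate independent of the budget). *Inequality (5) also holds with $K_T'$ replaced by $L_{\rm oc}\,\kappa(1+D)\sum_{j=0}^T(2\gamma L_P)^j$. If $2\gamma L_P<1$, the infinite-horizon returns satisfy*

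$$\big|J_{N,\infty}-J_{N,\infty}^{\rm type}\big|\le\frac{L_{\rm oc}\,\kappa(1+D)}{1-2\gamma L_P}\sum_{t\ge0}\gamma^te_t .$$

*Proof sketch.* Average the discrepancy over $C$ as well as over all agents, and track the larger of the two means. See Appendix B.

## 5 DISCUSSIONS

**What the proof removes.** Appendix and equation numbers in the middle column refer to Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Different weights | Kantorovich–Rubinstein duality and centered test functions (E.3) | A union bound |
| Different normalizers | Split the quotient and bound the change in mass (E.3) | No step needed |
| Different positions | Intermediate field, separate coupling, triangle inequality for $W_1$ (46) | Covered by the same sampled pair |
| Accumulation in time | State recursion (47), its solution (48), a reward estimate (49), exchange of sums | One inequality, summed |

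**The field constant is optimal.** Suppose $\bar\beta N$ is a positive integer and exactly that many agents are Byzantine. In both systems, put the cooperative agents at one point and the Byzantine agents at a point at distance $D$. Give them scores $0$ and $1-u$, respectively. The average score error is $\varepsilon=\bar\beta u$, and the distance between the fields is $D\varepsilon/(1-\bar\beta+\varepsilon)$. Letting $u\downarrow0$ shows that the coefficient $\kappa D$ in (4) cannot be lowered. We make no optimality claim for $K_T'$.

**A weaker infinite-horizon condition.** Corollary F.0.1 of Anonymous (2027) requires $(1+\kappa)\gamma L_P<1$, which becomes arbitrarily restrictive as $\bar\beta\to1$. Corollary 4.1 requires only $2\gamma L_P<1$ at every budget.

## 6 CONCLUSION

The belief-weighted field is the law of the first trusted agent in a random stream, and the true field is the law of the first cooperative agent. Using one stream for both reduces the BeMF performance theorem to a union bound and a geometric sum. Like the original, the result compares a fixed controller under two kinds of input and does not address the convergence of training.

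## APPENDIX

## A PROOF OF THE PERFORMANCE GUARANTEE

### A.1 Proof of Lemma 4.1

Fix $t$ and a realization of the states, scores, and types, and drop the subscript $t$. In independent rounds, draw a uniform agent $i$ and *trust* it with probability $1-p^i$. Let $U$ be the first trusted agent and $V$ the first cooperative agent drawn. Both exist almost surely, by Assumption 3.1 and $C\ne\emptyset$.

The first success in a sequence of i.i.d. trials has the law of one trial conditioned on success. Hence $\Pr(U=i)$ is proportional to $1-p^i$, and $V$ is uniform on $C$. That is, $S^U\sim\widehat\mu$ and $\bar S^V\sim\bar\mu$.

Call a round a *mistake* if it trusts a Byzantine agent or distrusts a cooperative one. Each round is a mistake with probability $\varepsilon:=N^{-1}\sum_i|p^i-\theta_i|$. If there is no mistake up to and including the first cooperative draw, then $U=V$. So $U\ne V$ requires that, for some $k\ge0$, the first $k$ draws are Byzantine and the next round is a mistake. By independence of the rounds,

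$$\Pr(U\ne V)\le\sum_{k\ge0}\bar\beta^{\,k}\varepsilon=\kappa\varepsilon .$$

Therefore

$$W_1(\widehat\mu,\bar\mu)\le\mathbb E\,d(S^U,\bar S^V)\le\mathbb E\,d(S^V,\bar S^V)+D\Pr(U\ne V),$$

which gives (4). ∎

### A.2 Proof of Theorem 4.1

Let $x_t:=\mathbb E\,N^{-1}\sum_ig_t^i$ and $x_{-1}:=0$. By (2) and the common initial states,

$$\mathbb E\,\frac1N\sum_id(S_t^i,\bar S_t^i)\le L_Px_{t-1}\qquad(t\ge0).$$

Average (1) over agents and take expectations. Using (4) and $1/|C|\le\kappa/N$, we get

$$x_t\le(1+\kappa D)\,e_t+(1+\kappa)L_P\,x_{t-1}. \tag{6}$$

Multiply by $\gamma^t$ and sum. The partial sums $X_n:=\sum_{t=0}^n\gamma^tx_t$, with $X_{-1}=0$, satisfy

$$X_n\le\underbrace{(1+\kappa D)\sum_{t=0}^T\gamma^te_t}_{B}+\underbrace{\gamma L_P(1+\kappa)}_{\rho}\,X_{n-1}\qquad(0\le n\le T).$$

Thus $X_T\le B(1+\rho+\dots+\rho^T)$. By (3), the return gap is at most $L_{\rm oc}X_T$, which is the first inequality of (5). The second follows from

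$$|p-\theta|\le-\log(1-|p-\theta|)=\mathrm{BCE}(p,\theta).\qquad∎$$

## B EXTENSION TO LONG HORIZONS

*Proof of Corollary 4.1.* Let $y_t:=\mathbb E\,|C|^{-1}\sum_{i\in C}g_t^i$ and $m_t:=\max(x_t,y_t)$, with $m_{-1}:=0$. The set $C$ is $\mathcal F_0$-measurable, so (2) may be averaged over $C$.

Average (1) either over $C$ or over all agents, and take expectations. In both cases the first term is at most $L_Pm_{t-1}$ and the second is at most $\kappa e_t$. By (4), the third is at most $L_Pm_{t-1}+\kappa De_t$. Hence

$$m_t\le\kappa(1+D)\,e_t+2L_P\,m_{t-1}.$$

Summing this exactly as we summed (6), and using $x_t\le m_t$, gives the finite-horizon bound. Rewards are bounded and $\gamma<1$, so both returns converge as $T\to\infty$. Passing to the limit gives the second claim. ∎
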